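# Weight saturation destabilizes the non-selective phase in a Hebbian model of developing visual cortex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synapses cannot grow forever, yet the outcome of Hebbian development is usually inferred from its fastest-growing linear mode. In this way Fumarola, Hein and Miller found that competition within thalamic arbors yields three phases: non-selective (N), orientation-selective but uniform (R), and varying across cortex (T). We ask which of them remain stable once synapses reach their bounds. We keep the continuum model, with Gaussian profiles and equal ON and OFF totals. Each synapse is bounded but free to leave its bound, and stability means local maximality of the Lyapunov function. We prove that (1) no uniform non-selective state is stable, whatever the length scales; (2) the saturated form of the R-phase, a straight ON/OFF edge, is stable if and only if an explicit inequality holds; and (3) in two explicit regions, one of them a wedge reaching the origin of the phase diagram, the optimal states of a suitable period are nonuniform. The stability boundary of the edge runs into the origin. The perturbation that destabilizes the edge is a wave of orientation, whereas the fastest linear mode is a wave of spatial phase.

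## I. Introduction

A simple cell of primary visual cortex owes its orientation selectivity to the arrangement of its ON-center and OFF-center inputs in adjacent subregions of its receptive field (RF) [1]. Classical Hebbian theories obtain this arrangement from input correlations that change sign with distance [2–4]. Recordings in the developing thalamus found a monotonic decay instead [5].

Fumarola, Hein and Miller [6] showed that no sign change is needed if each afferent conserves the total strength of its synapses. Their model has three lengths: the arbor radius $\rho$, the range $\eta$ of lateral interactions, and the range $\zeta$ of input correlations. Its fastest-growing mode can be non-selective when $\eta$ and $\zeta$ are small compared with $\rho$. Otherwise the mode is selective. For long ranges, it varies across cortex when $\eta<\sqrt2\,\zeta$.

This phase diagram belongs to the linear stage of development. It is carried over to the mature cortex by assuming that the bounds on synaptic strength preserve whatever pattern has grown. That assumption deserves a test. A saturated RF consists of ON and OFF domains, and the borders between them can still move. Which of the three phases withstand this motion?

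Earlier work on saturation does not settle the question. MacKay and Miller [7] gave approximate criteria for the competition between center-surround and bilobed RFs in Linsker's model. They later showed that subtractive constraints drive almost all weights to their bounds [8]. Feng, Pan and Roychowdhury [9] characterized the saturated attractors of a cell with finitely many synapses. That setting has neither continuously movable borders nor competition across cortex.

The closest mathematical results concern Gaussian noise stability. Half-spaces maximize it at fixed Gaussian measure [10], and they are its only locally stable sets [11]. The Hebbian objective of a uniform cortex turns out to be a noise stability. However, the conserved quantity is measured with a *wider* Gaussian than the one in the objective, so those theorems do not apply. Nor do they address modulation across cortex, which we find can destabilize the half-plane itself.

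## II. Results

Let $s(\mathbf x,\boldsymbol\alpha)$ be the ON minus OFF strength from thalamic position $\boldsymbol\alpha$ to cortical position $\mathbf x$, and let $\mathbf r=\boldsymbol\alpha-\mathbf x$. The arbor density $A$, the interaction $I$ and the correlation $C$ are Gaussians of widths $\rho,\eta,\zeta>0$. As in Ref. [6], we treat the equation for $s$ as closed. We bound individual synapses, as in Ref. [3], so that in suitable units

$$s=Af,\qquad |f|\le1,\qquad \int d\mathbf x\,s(\mathbf x,\boldsymbol\alpha)=0\quad\text{for a.e. }\boldsymbol\alpha. \tag{1}$$

The last condition is the arbor constraint with equal ON and OFF totals. A state is *admissible* if it obeys Eq. (1) and is periodic under a lattice of simultaneous translations of $\mathbf x$ and $\boldsymbol\alpha$.

Development is gradient ascent, within the admissible set, of

$$H\propto\int s(\mathbf x,\boldsymbol\alpha)\,I(\mathbf x-\mathbf x')\,C(\boldsymbol\alpha-\boldsymbol\alpha')\,s(\mathbf x',\boldsymbol\alpha'),$$

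taken per unit area. Away from the bounds this is the dynamics of Ref. [6]. Since $H$ never decreases, a state can attract its neighborhood, even up to symmetries, only if it is a local maximum of $H$.

A state is *uniform* if $f$ depends only on $\mathbf r$, and *non-selective* if it depends only on $|\mathbf r|$. We call a uniform state *stable* if, for every period lattice, it is a local maximum of $H$ among admissible states in the $A$-weighted $L^2$ norm. We write

$$\mu^2=\eta^2+\zeta^2,\qquad q=\frac{\rho^2}{\rho^2+\mu^2}.$$

**Table I. The three symmetry classes before and after saturation.**

| Phase | Linear theory [6] | With bounded synapses |
|---|---|---|
| N | dominant in part of $\mu\lesssim0.34\rho$ | never stable |
| R | dominant above a curve ending at a triple point | edge stable exactly where Eq. (2) holds |
| T | dominant elsewhere | optimal at least in the regions of Theorem 3 |

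The first result removes the N-phase from the list of stable outcomes.

**Theorem 1.** *For all $\rho,\eta,\zeta>0$, no non-selective state is stable. Each has uniform admissible states of larger $H$ arbitrarily close to it.*

The theorem covers RFs with any number of concentric rings. The delicate case is the center-surround RF, whose center gains by sliding sideways. The proof reduces this case, at every $\mu$, to the inequality $4\ln2<3$.

Saturating the R-phase eigenfunction gives the *edge state* $f=\operatorname{sgn}(\mathbf e\cdot\mathbf r)$, with $\mathbf e$ a unit vector. Its domain of stability can be found exactly.

**Theorem 2.** *The edge state is stable if and only if*

$$\frac{\eta^2}{\zeta^2}\ \ge\ \frac{2(1+q)}{1-S(q)},\qquad S(q)=(1-q)\sum_{m\ge1}\binom{2m}{m}\frac{4^{-m}q^{2m-1}}{1-q^{2m-1}}. \tag{2}$$

*The series satisfies*

$$\sqrt{1-q}\ \le\ 1-S(q)\ \le\ \sqrt{1-q^2}. \tag{3}$$

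*Every stable uniform state whose ON and OFF regions are both unbounded is an edge state.*

For $\mu\gg\rho$ the boundary (2) has the slope $\eta/\zeta=\sqrt2$ of the linear theory. At short range the two theories differ. The linear boundary ends at $\eta\approx0.34\rho$, while by Eq. (3) the boundary (2) continues to the origin, with $\zeta$ of order $\eta^{3/2}\rho^{-1/2}$. Hence, at any fixed ratio $\zeta/\eta$, sufficiently wide arbors leave neither the edge nor any non-selective state stable.

At the point $(\zeta,\eta)=(0.02,0.2)\rho$, used in Ref. [6] to illustrate the N-phase, the left side of Eq. (2) is 100 and the right side is below 20. There the edge is stable and the center-surround RF is not.

Saturation also changes the nature of the modulation. The linear T-phase mode has its wavevector normal to the ON/OFF border, and it modulates the spatial phase of the RF. After saturation, border displacements with such wavevectors always lower $H$ at second order. Where Eq. (2) fails, $H$ is raised by long waves directed *along* the border. In the long-wavelength limit these are periodic rotations of the RF (Sec. S-II).

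The last result concerns global maxima.

**Theorem 3.** *If $\mu\ge5\rho/2$, the edge state maximizes $H$ among uniform admissible states. Suppose that either*

*(a) $\mu\ge5\rho/2$ and Eq. (2) fails, or*

*(b) $\eta\le\zeta/8$, with $\rho$ arbitrary.*

*Then there is a period lattice for which $H$ attains its maximum and no maximizer is uniform.*

These maximizers also break rotation symmetry, because the rotated copies of a lattice generate all translations. Region (a) contains the representative T-phase point $(\zeta,\eta)=(5,3)\rho$ of Ref. [6].

## III. Discussion

In the linear theory, arbor competition can fail to produce selectivity if interactions and correlations are too short-ranged. With bounded synapses, the resulting non-selective cortex is unstable. In this respect the mechanism of Ref. [6] is stronger than its linear analysis suggests. The fastest-growing mode, on the other hand, need not have the symmetry of any stable state.

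The instability of the edge has a simple reading. Without the constraint, $H$ would grow if the border were displaced toward either side, and the constraint forbids doing so uniformly. When orientation varies along the border, the cells contacted by one afferent are tilted by different amounts. This unbalances the afferent, and restoring its balance requires exactly the favorable displacement. Equation (2) compares that gain with the cost of misaligning neighboring cells.

Theorem 1 tolerates small changes of the model. Its proof goes through for a uniform ON/OFF imbalance of up to $1-2e^{-3/4}\approx5.5\%$ of the bound. For the center-surround profile the test is linear in $I*C$, so it also applies when $I$ and $C$ are finite positive sums of Gaussians.

Mobility of the borders is essential. If synapses freeze permanently at their bounds, every saturated pattern is final, and a coarse grid can pin a border in the same way. We have not estimated how long an unstable pattern persists. Nor do we show that the wave of orientation matures into a band-pass map.

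The classification of uniform states is also incomplete. By Theorems 1 and 2, any stable uniform state other than the edge would have a bounded region of one sign, without rotational symmetry, surrounded by the other sign. We conjecture that no such state is stable, but have not proved it. The conjecture would extend Theorem 3 to the whole region where Eq. (2) fails.

## IV. Credits

The model and its decomposition by cortical wavevector come from Ref. [6]. The use of a quadratic Lyapunov function goes back to Linsker [2], and Hermite diagonalization of Gaussian Hebbian kernels appears in Ref. [4]. Testing a Gaussian interface with translations is taken from McGonagle and Ross [12], Heilman and Tarter [13], and Heilman [11]. In particular, Sec. S-I B adapts the argument of Ref. [11].

# APPENDIX

## A. Model setup

From now on $\rho=1$, so that $\mu^2=1/q-1$ and $A(\mathbf r)=A_1(r_1)A_1(r_2)$, with $A_1$ the standard normal density. Put

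$$c=\zeta^2/\mu^2,\qquad \Omega^2=\eta^{-2}+\zeta^{-2},\qquad \mathbf X=\boldsymbol\alpha-c\,\mathbf r .$$

Expanding the squares gives

$$\frac{|\Delta\mathbf x|^2}{\eta^2}+\frac{|\Delta\boldsymbol\alpha|^2}{\zeta^2}=\Omega^2|\Delta\mathbf X|^2+\frac{|\Delta\mathbf r|^2}{\mu^2}.$$

The product $IC$ is thus proportional to $\Gamma(\Delta\mathbf X)K(\Delta\mathbf r)$. Here $\Gamma$ is the normalized Gaussian of variance $\Omega^{-2}$ per coordinate, and $K(\mathbf r)=e^{-r^2/2\mu^2}$.

Let $\langle f,g\rangle$ be the average over $\mathbf X$ of $\int Afg\,d\mathbf r$. Define the *drive* $u=(\Gamma K)*(Af)$, and normalize $H[f]=\langle f,u\rangle$. The constraint reads

$$\int A(\mathbf r)f(\boldsymbol\alpha-c\mathbf r,\mathbf r)\,d\mathbf r=0. \tag{A1}$$

For any perturbation $\delta$,

$$H[f+\delta]-H[f]=2\langle u,\delta\rangle+H[\delta]. \tag{A2}$$

Gaussian kernels are strictly positive definite, so $H[\delta]>0$ for $\delta\ne0$.

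For a fixed lattice the admissible set is convex and weakly compact. The kernel is bounded on a probability space, so $H$ is weakly continuous. Hence $H$ attains its maximum, both among all admissible states and among uniform ones.

Finally, the function $e^{-(t-t')^2/2\mu^2}A_1(t)A_1(t')$ has integral $\sqrt{(1-q)/(1+q)}$. Once normalized, it is the law of a centered Gaussian pair with variances $1/(1+q)$ and correlation $q$.

## B. Variation of the ON/OFF border

Let $f$ be a local maximum among uniform admissible states. Then $f\ne0$, and $u=K*(Af)$ is real-analytic, nonconstant, and tends to zero at infinity. Its level sets have measure zero.

Let $\lambda$ be the median of $u$ under $A$, so that $f_*=\operatorname{sgn}(u-\lambda)$ is admissible. Unless $f=f_*$, we have $\langle u,f_*-f\rangle=\langle u-\lambda,f_*-f\rangle>0$, and a small step toward $f_*$ raises $H$. Therefore $f=\operatorname{sgn}(u-\lambda)$. For admissible $f+\delta$, Eq. (A2) becomes

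$$H[f+\delta]-H[f]=H[\delta]-2\langle|u-\lambda|,|\delta|\rangle. \tag{A3}$$

Up to isolated points, the border $\Sigma$ across which $f$ changes sign is a locally finite union of analytic arcs. Let $\mathbf n$ be its unit normal, pointing into the ON region, so that $\nabla f=2\mathbf n\,d\ell$.

The length of $\Sigma$ in a disk grows at most polynomially with the radius. Indeed, $u$ is entire of order at most two. Jensen's formula bounds the number of zeros of $u-\lambda$ on all lines through three non-collinear points where $u\ne\lambda$, and integrating over these lines bounds the length. All integrals below therefore converge.

For a function $h$ on $\Sigma$, define

$$\mathcal Th(\mathbf r)=2\int_\Sigma K(\mathbf r-\mathbf r')A(\mathbf r')h(\mathbf r')\,d\ell',$$

together with a *gain* and a *loss*,

$$\mathcal G(h)=2\int_\Sigma Ah\,\mathcal Th\,d\ell,\qquad \mathcal L(h)=2\int_\Sigma A|\nabla u|h^2\,d\ell .$$

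Suppose $h$ is continuous, compactly supported in the arcs, and $\int_\Sigma Ah\,d\ell=0$. Move $\Sigma$ along $\mathbf n$ so that it sweeps an $A$-mass of exactly $\epsilon Ah$ per unit length. The new state is admissible. The displacement is $\epsilon h+O(\epsilon^2)$, and $A\delta/\epsilon$ tends to the measure $-2Ah\,d\ell$. By Eq. (A3), $H$ changes by

$$\epsilon^2[\mathcal G(h)-\mathcal L(h)]+o(\epsilon^2). \tag{A4}$$

By density, a local maximum must satisfy

$$\mathcal G(h)\le\mathcal L(h)\quad\text{for all bounded }h\text{ with }\int_\Sigma Ah\,d\ell=0. \tag{A5}$$

Translations correspond to $h_{\mathbf e}=\mathbf n\cdot\mathbf e$. Differentiating either factor of $u=K*(Af)$ gives

$$\partial_{\mathbf e}u=\mathcal Th_{\mathbf e}-K*[(\mathbf e\cdot\mathbf r)Af],\qquad \mu^2\partial_{\mathbf e}u=-(\mathbf e\cdot\mathbf r)u+K*[(\mathbf e\cdot\mathbf r)Af].$$

On $\Sigma$ we have $u=\lambda$ and $\partial_{\mathbf e}u=|\nabla u|h_{\mathbf e}$. Hence, on $\Sigma$,

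$$\mathcal Th_{\mathbf e}=|\nabla u|h_{\mathbf e}+K*[(\mathbf e\cdot\mathbf r)Af], \tag{A6}$$

$$\mathcal Th_{\mathbf e}=(1+\mu^2)|\nabla u|h_{\mathbf e}+\lambda\,\mathbf e\cdot\mathbf r. \tag{A7}$$

The last term of Eq. (A7) has no counterpart in ordinary noise stability.

# SUPPLEMENTAL MATERIAL

## S-I. Cortically uniform phases

### A. Non-selective states: proof of Theorem 1

Suppose a radial $f$ is a local maximum among uniform states. Replacing $f$ by $-f$ if necessary, take $\lambda\ge0$. The border is a nonempty family of concentric circles. Call a circle *rising* if $\mathbf n$ points outward and *falling* otherwise. The two kinds alternate.

Take $\mathbf e$ along the first axis. Then $h_{\mathbf e}=\cos\theta$ on rising circles and $h_{\mathbf e}=-\cos\theta$ on falling ones. A circle of radius $r'$ carrying $\cos\theta$ contributes a positive multiple of $\cos\theta$ to $\mathcal Th$ at radius $r$, because

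$$k(r,r')\equiv\int_0^{2\pi}e^{-(r^2+r'^2-2rr'\cos\theta)/2\mu^2}\cos\theta\,d\theta=2\pi e^{-(r^2+r'^2)/2\mu^2}I_1\!\left(\frac{rr'}{\mu^2}\right)>0,$$

with $I_1$ the modified Bessel function.

*Case 1: there is a rising circle.* Let $h=\cos\theta$ on rising circles and $h=0$ on falling ones. Deleting the falling circles removes only negative multiples of $\cos\theta$ from $\mathcal Th_{\mathbf e}$. The last term of Eq. (A7) is a nonnegative multiple of $\cos\theta$. Thus

$$h\,\mathcal Th\ge(1+\mu^2)|\nabla u|h^2,$$

and so $\mathcal G(h)\ge(1+\mu^2)\mathcal L(h)$. Since $\mathcal G(h)>0$, this contradicts Eq. (A5).

*Case 2: there is no rising circle.* Then $\Sigma$ is a single falling circle, and the constraint fixes its radius by $R^2=2\ln2$. Equation (A6) gives

$$\mathcal G(h_{\mathbf e})-\mathcal L(h_{\mathbf e})=2\pi RA(R)\left[\int_R^\infty p\,dr-\int_0^Rp\,dr\right],\qquad p(r)=k(R,r)\,r^2A(r). \tag{S1}$$

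Poisson's integral for $I_1$ shows that

$$j(z)\equiv\sqrt z\,e^{-z}I_1(z)=\frac1\pi\int_0^{2z}\sqrt{t(2-t/z)}\;e^{-t}\,dt$$

is increasing. In terms of this function,

$$p(r)\propto r^{3/2}e^{-r^2/2}\;j(Rr/\mu^2)\;e^{-(r-R)^2/2\mu^2}.$$

For $0<t<R$ it follows that

$$\ln\frac{p(R+t)}{p(R-t)}\ \ge\ \frac32\ln\frac{R+t}{R-t}-2Rt\ >\ \frac tR\,(3-2R^2).$$

This is positive because $2R^2=4\ln2<3$. So the bracket in Eq. (S1) is positive, again contradicting Eq. (A5). ∎

### B. States with unbounded subregions

We prove the last statement of Theorem 2. If both regions are unbounded then $\lambda=0$, since $u\to0$ at infinity.

Suppose that for some $\mathbf e$ the positive and negative parts $h_\pm$ of $h_{\mathbf e}$ are both nonzero. Choose $a,b>0$ such that $h=ah_+-bh_-$ has $\int_\Sigma Ah\,d\ell=0$. Multiply Eq. (A7) by $2A(a^2h_+-b^2h_-)$ and integrate. After rearranging,

$$\mathcal G(h)=(1+\mu^2)\mathcal L(h)+2(a-b)^2\int_\Sigma Ah_+\mathcal Th_-\,d\ell .$$

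The last term is nonnegative and $\mathcal G(h)>0$, which contradicts Eq. (A5).

Thus $\mathbf n\cdot\mathbf e$ has one sign for each $\mathbf e$. Two different normals $\mathbf n,\mathbf n'$ would violate this for $\mathbf e\parallel\mathbf n-\mathbf n'$. Hence $\mathbf n$ is constant and the ON region is a half-plane. By the constraint, its border passes through the origin. ∎

## S-II. Phase boundary of the edge state

### A. Diagonalization

For $f_0=\operatorname{sgn}r_1$, Gaussian integration gives

$$u_0=(1-q)e^{-qr^2/2}\operatorname{erf}\frac{qr_1}{\sqrt{2(1-q)}}. \tag{S2}$$

So $f_0=\operatorname{sgn}u_0$, and Eq. (A3) holds with $\lambda=0$ for all admissible perturbations, uniform or not. The slope of $u_0$ on the border is $w(r_2)=\sqrt{2/\pi}\,q\sqrt{1-q}\,e^{-qr_2^2/2}$.

We now let the displacement $h(\mathbf X,r_2)$ vary across cortex. The definitions of $\mathcal G$ and $\mathcal L$ acquire an average over $\mathbf X$, and $K$ is replaced by $\Gamma K$. Expand in plane waves and probabilists' Hermite polynomials:

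$$h=\sum_{\boldsymbol\omega}\sum_{n\ge0}h_n(\boldsymbol\omega)\,e^{i\boldsymbol\omega\cdot\mathbf X}\,\frac{\mathrm{He}_n(\sqrt{1+q}\,r_2)}{\sqrt{n!}} .$$

A Gaussian pair with correlation $q$ is diagonal in this basis, with eigenvalues $q^n$. Writing $\Lambda=e^{\omega^2/2\Omega^2}$, we obtain

$$\mathcal G-\mathcal L=\frac{2q}\pi\sqrt{\frac{1-q}{1+q}}\sum_{\boldsymbol\omega}\frac{B_{\boldsymbol\omega}}\Lambda,\qquad B_{\boldsymbol\omega}=\sum_{n\ge0}(q^{n-1}-\Lambda)|h_n|^2 . \tag{S3}$$

At each $\boldsymbol\omega$, the constraint (A1) requires the Fourier component of $h$ to integrate to zero against $A_1(r_2)e^{-ic\omega_2r_2}$. By the Hermite generating function, this reads $\sum_ng_nh_n=0$, where

$$\sum_n\frac{g_nt^n}{\sqrt{n!}}=\exp\left(\frac{qt^2}2-i\sqrt{1+q}\,c\,\omega_2t\right).$$

Put $z=(1+q)c^2\omega_2^2$. Then $|g_n|^2=q^n\mathrm{He}_n(\sqrt{z/q})^2/n!$, and Mehler's formula gives

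$$W_z(t)\equiv\sum_n|g_n|^2t^n=\frac1{\sqrt{1-q^2t^2}}\exp\frac{zt}{1+qt}. \tag{S4}$$

In particular, $g_0=1$ and $|g_1|^2=z$. Define

$$U(z)=\mu^2\sum_{n\ge2}\frac{|g_n|^2}{1-q^{n-1}}=\mu^2\sum_{j\ge0}q^{-j}\left[W_z(q^j)-1-zq^j\right]. \tag{S5}$$

Expanding $W_0$ shows that $U(0)=S(q)$.

To prove Eq. (3), note that $(1-q^{2m-1})/(1-q)$ lies between $(2m-1)q^{m-1}$ and $2m-1$. Hence

$$\frac{q^{2m}}{2m-1}\le\frac{(1-q)q^{2m-1}}{1-q^{2m-1}}\le\frac{q^m}{2m-1}.$$

Now sum, using $\sum_{m\ge1}\binom{2m}m4^{-m}t^m/(2m-1)=1-\sqrt{1-t}$. This gives Eq. (3), and in particular $0<S<1$.

### B. Sign of the second variation

Set

$$a=\frac{\eta^2}{2(1+q)\zeta^2},\qquad v=\frac{\Lambda-1}{\mu^2}.$$

Then Eq. (2) reads $1/a\le1-S$. Also $\Lambda\ge e^{a\mu^2z}$, with equality when $\omega_1=0$.

Eliminate $h_0=-\sum_{n\ge1}g_nh_n$, whose coefficient in $B_{\boldsymbol\omega}$ is $\mu^2(1-v)$. There are three cases.

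- If $\boldsymbol\omega=0$, then $g_1=0$, and Cauchy–Schwarz gives $B_0\le-(1-S)\sum_{n\ge2}(1-q^{n-1})|h_n|^2$. The only null direction is the rigid rotation $h\propto r_2$.
- If $v\ge1$, then $B_{\boldsymbol\omega}$ is negative definite.
- If $0<v<1$, Cauchy–Schwarz shows that $B_{\boldsymbol\omega}$ is negative definite when $F<1$, and has a positive direction when $F>1$, where

$$F=(1-v)\left[\frac zv+\mu^2\sum_{n\ge2}\frac{|g_n|^2}{\Lambda-q^{n-1}}\right]. \tag{S6}$$

Wavevectors normal to the border have $z=0$ and $F\le S<1$, so they are never destabilizing.

*Suppose Eq. (2) fails.* Let $\boldsymbol\omega\to0$ along the border. Then $F\to1/a+S>1$. A positive direction is $h_n=\bar g_n/(\Lambda-q^{n-1})$ for $n\ge1$. In this limit $|h_1|$ diverges while the rest stays bounded, so the displacement tends to a modulated rotation.

Fix such an $\boldsymbol\omega$. Approximate the positive direction by a continuous function of compact support in $r_2$ that obeys the same linear constraint, and take the real part of the resulting wave. This $h$ depends on $\mathbf X$ only through $X_2=\alpha_2-cr_2$, which does not involve $r_1$. The construction leading to Eq. (A4) therefore conserves the total of every afferent exactly. It raises $H$, so the edge is unstable.

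*Suppose Eq. (2) holds.* We claim that $F<1$ whenever $0<v<1$. Since $v\ge az+a^2\mu^2z^2/2$ and $a\ge1/(1-S)>1$, we have

$$z/v<1-S,\qquad z+\mu^2z^2/2\le v<1. \tag{S7}$$

Let $E=e^z-1-z$, so that $E\le z^2/[2(1-z)]$. For $0<t\le1$, Eq. (S4) gives $W_z(t)\le W_0(t)e^{zt}$. Hence

$$W_z(t)-1-zt\le[W_0(t)-1]e^z+t^2E.$$

Summing in Eq. (S5) yields $U(z)\le Se^z+(1+\mu^2)E$. Because $S<1$,

$$U(z)-S\le z+(2+\mu^2)E\le\frac{z+\mu^2z^2/2}{1-z}\le\frac v{1-v}.$$

Together with Eq. (S7), this gives

$$F\le(1-v)\left[\frac zv+U(z)\right]<(1-v)\left[1+\frac v{1-v}\right]=1 .$$

Thus, under Eq. (2), every constrained $h$ with finite loss has $\mathcal G(h)<\mathcal L(h)$, unless it is a constant multiple of $r_2$.

### C. From the second variation to local maximality

It remains to treat perturbations that are not displacements of the border. Assume Eq. (2) and fix a lattice. Suppose that admissible states $f_k\to f_0$ have $H[f_k]>H[f_0]$.

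Compare $f_k$ with the edge state whose normal is parallel to the vector $\langle f_k,\mathbf r/(1+r)\rangle$, and take the axes of $\mathbf r$ along that normal and its border. These axes converge to the original ones, and all edge states have the same $H$. Let $\delta_k$ be the difference between $f_k$ and this edge, and put

$$\epsilon_k^2=2\langle|u_0|,|\delta_k|\rangle,\qquad \varphi_k=A\delta_k/\epsilon_k .$$

Then $\epsilon_k\to0$, and $H[\delta_k]>\epsilon_k^2$ by Eq. (A3). We regard $\varphi_k$ as a signed measure in $(\mathbf X,\mathbf r)$, giving the period cell unit mass. By the choice of axes, it annihilates $r_2/(1+r)$.

*Compactness.* For any set $Z$ of values of $\mathbf r$ and any $M>0$,

$$|\varphi_k|(Z)\le\frac2{\epsilon_k}\int_{Z\cap\{|u_0|<M\epsilon_k\}}A\,d\mathbf r+\frac1{2M}. \tag{S8}$$

By Eq. (S2), $|u_0|$ is at least a constant times $e^{-qr^2/2}\min(|r_1|,1)$. The set $\{|u_0|<t\}$ therefore has two parts:

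- Where $|r_1|>1$, it has $A$-mass $O(t^{1/q})=o(t)$.
- Where $|r_1|\le1$, it lies within a distance $O(te^{qr_2^2/2})$ of the border, and has $A$-mass $O(te^{-(1-q)r_2^2/2})$ per unit $r_2$.

By Eq. (S8), the $\varphi_k$ are bounded and tight, and their mass beyond any fixed distance from the border tends to zero. A subsequence converges, against bounded continuous functions, to a measure $\varphi$ carried by $r_1=0$.

*The loss of the limit.* Let $\psi$ be continuous with compact support. Since $|f_k|\le1$,

$$\delta_k(u_0+\epsilon_k\psi)\le|u_0+\epsilon_k\psi|-f_0(u_0+\epsilon_k\psi).$$

The right side vanishes outside a sliver of width $\epsilon_k|\psi|/w+o(\epsilon_k)$. Integrating against $A$ and dividing by $\epsilon_k^2$ gives, in the limit,

$$\int\psi\,d\varphi\le\frac12+\int_{r_1=0}\frac{A\psi^2}w .$$

By the Riesz representation theorem, $\varphi=-2Ah\,d\ell$ for some $h$ with $\mathcal L(h)\le1$.

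*The gain of the limit.* The kernel is bounded and continuous, so $\mathcal G(h)=\lim H[\delta_k]/\epsilon_k^2\ge1$. Testing against $e^{-i\boldsymbol\omega\cdot(\mathbf X+c\mathbf r)}$ shows that $h$ obeys the constraint.

By Sec. S-II B, $h$ must be a nonzero multiple of $r_2$. But then $\varphi$ does not annihilate $r_2/(1+r)$, a contradiction. This completes the proof of Theorem 2. ∎

## S-III. The long-range regime

We show that the edge is the best uniform state when $\mu\ge5/2$. By Appendix B it suffices to consider $f=\pm1$. A bar denotes an angular average.

### A. Reduction to the radial part

Given radii $r,r'$, let $K_0(r,r')$ be the angular average of $K(\mathbf r-\mathbf r')$. Let $\theta$ be uniform, and let $\Delta\in[-\pi,\pi]$ be independent of it with density proportional to $e^{rr'\cos\Delta/\mu^2}$. Then

$$H[f]=\iint K_0\,A(\mathbf r)A(\mathbf r')\;\mathbb E[f(r,\theta)f(r',\theta+\Delta)]\,d\mathbf r\,d\mathbf r'.$$

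Put $\chi=1-2\mathbb E|\Delta|/\pi$. We claim that

$$\mathbb E[f(r,\theta)f(r',\theta+\Delta)]\le\bar f(r)\bar f(r')+\chi\left[1-\frac{\bar f(r)^2+\bar f(r')^2}2\right]. \tag{S9}$$

The density of $\Delta$ has nonnegative Fourier coefficients. By Cauchy–Schwarz on the nonconstant modes, it is enough to prove the claim when both factors are the same $\pm1$-valued function of angle.

Among subsets of the circle of given measure, an arc has the largest self-interaction under a symmetric decreasing kernel [14]. With $l=1-|\bar f|$, the left side is therefore at most

$$1-\frac2\pi\,\mathbb E\min(|\Delta|,\pi l).$$

The law of $|\Delta|$ is a mixture of uniform laws on $[0,\pi d]$ with $d\le1$. For each of them, $\mathbb E\min(|\Delta|,\pi l)/\mathbb E|\Delta|=t(2-t)$, where $t=\min(l/d,1)\ge l$. This ratio is at least $l(2-l)=1-\bar f^{\,2}$, which proves Eq. (S9).

The edge gives equality in Eq. (S9), so $\int K_0\,\chi\,A(\mathbf r')\,d\mathbf r'=\overline{|u_0|}(r)$. Integrating Eq. (S9), we obtain

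$$H[f]\le H[f_0]+H[\bar f]-\int A\,\overline{|u_0|}\,\bar f^{\,2}\,d\mathbf r. \tag{S10}$$

### B. Estimate of the radial part

Let $\mathbf p$ be a centered Gaussian vector with variance $\mu^{-2}$ per coordinate. Since $\int A\bar f=0$, for any $r_0$ we have

$$H[\bar f]=\mathbb E\left(\int A\bar f\,[J_0(pr)-J_0(pr_0)]\,d\mathbf r\right)^2 .$$

The bound $|J_1(t)|\le t/2$ gives $|J_0(pr)-J_0(pr_0)|\le p^2|r^2-r_0^2|/4$, and $\mathbb Ep^4=8/\mu^4$. By Cauchy–Schwarz,

$$H[\bar f]\le D\int A\,\overline{|u_0|}\,\bar f^{\,2}\,d\mathbf r,\qquad D=\frac1{2\mu^4}\int\frac{A\,(r^2-r_0^2)^2}{\overline{|u_0|}}\,d\mathbf r .$$

Jensen's inequality gives $\operatorname{erf}(t/\sqrt2)\ge\sqrt{2/\pi}\,te^{-t^2/6}$ for $t\ge0$. With Eq. (S2), this yields

$$\overline{|u_0|}\ge(2/\pi)^{3/2}q\sqrt{1-q}\;r\,e^{-(1-b)r^2/2},\qquad b=1-q-\frac{q^2}{3(1-q)}.$$

For $\mu\ge5/2$ we have $q\le4/29$ and $b>0$. Choosing $r_0^2=1/b$ and integrating,

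$$D\le\frac{\pi^2q}4\left[(1-q)^2-\frac{q^2}3\right]^{-5/2}.$$

This bound increases with $q$ and is below $0.74$ at $q=4/29$. Hence Eq. (S10) gives $H[f]\le H[f_0]$.

If Eq. (2) fails as well, Sec. S-II B provides a periodic state that beats the edge, and hence every uniform state. This proves Theorem 3(a). It also proves Theorem 3(b) for $\mu\ge5/2$, since the right side of Eq. (2) exceeds 2. ∎

## S-IV. The regime of short-range interactions

It remains to treat $\eta\le\zeta/8$ with $\mu\le5/2$. Draw a pair of points $(\mathbf X,\mathbf r)$ and $(\mathbf X',\mathbf r')$ with density proportional to $\Gamma KA(\mathbf r)A(\mathbf r')$, with $\mathbf X$ uniform in a period cell. For $f=\pm1$, $H$ is a fixed positive multiple of $1-2P$, where $P$ is the probability that $f$ differs at the two points. We exhibit a state whose $P$ is smaller than that of every uniform state.

### A. Uniform states

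The marginal law of $\mathbf r$ has variance $1/(1+q)$ per coordinate, so its density relative to $A$ is radially decreasing. A set of $A$-mass $1/2$ thus has probability at most that of the central disk, which is $1-2^{-1-q}<3/4$. This holds for both the ON and the OFF region.

Borell's theorem [10] states that, for a positively correlated Gaussian pair, a half-plane minimizes $P$ among sets of given probability. Here its standardized offset $t$ has $t^2<0.455$. The derivative of the bivariate normal distribution function with respect to the correlation is its density. Integrating this relation gives

$$P\ge\frac1\pi\int_0^{\arccos q}e^{-t^2/(1+\cos\theta)}\,d\theta\ge\frac{e^{-0.455}}\pi\arccos q .$$

The function $\arccos q=2\arctan(\mu/\sqrt{2+\mu^2})$ is concave in $\mu$ and exceeds $1.432$ at $\mu=5/2$. Therefore

$$P>0.115\,\mu>0.115\,\zeta. \tag{S11}$$

### B. A striped state

Set $f=+1$ where $\operatorname{dist}(x_1,2\mathbb Z)<\beta(\alpha_1)$, and $f=-1$ elsewhere. The constraint determines a smooth, 2-periodic function $\beta$ with values in $(0,1)$, through

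$$\int_{-\beta}^{\beta}\Theta(t-\alpha_1)\,dt=\frac12,\qquad\Theta(t)=\sum_{n\in\mathbb Z}A_1(t+2n).$$

Poisson summation gives $|2\Theta-1|\le2\sum_{j\ge1}e^{-\pi^2j^2/2}<\kappa\equiv0.0144$. Differentiating the constraint,

$$|\beta'|=\frac{|\Theta(\beta-\alpha_1)-\Theta(-\beta-\alpha_1)|}{\Theta(\beta-\alpha_1)+\Theta(-\beta-\alpha_1)}\le\kappa .$$

If $f$ differs at the two points, then for one choice of sign an even integer lies between their values of $x_1\pm\beta(\alpha_1)$. These two values differ by at most $d=|\Delta x_1|+\kappa|\Delta\alpha_1|$.

Hold $\mathbf r$, $\mathbf r'$ and $\Delta\mathbf X$ fixed, and let $X_1$ run over a period. Both values increase by 2, at a rate of at least $1-\kappa$. Each choice of sign thus has conditional probability at most $d/[2(1-\kappa)]$.

The variance of $\Delta r_1$ is $2\mu^2/(2+\mu^2)\le\mu^2$. It follows that $\Delta x_1=\Delta X_1-(1-c)\Delta r_1$ has variance at most $\eta^2$, and $\Delta\alpha_1=\Delta X_1+c\,\Delta r_1$ has variance at most $\zeta^2$. Hence, for $\eta\le\zeta/8$,

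$$P\le\sqrt{\frac2\pi}\;\frac{\eta+\kappa\zeta}{1-\kappa}<0.113\,\zeta .$$

By Eq. (S11), the striped state beats every uniform state. This completes the proof of Theorem 3. ∎
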